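\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\prob}{\mathcal{M}_1^+}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\OT}{\mathrm{OT}_\eps}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sink}{\mathsf{S}_\eps}
\newcommand{\B}{\mathsf{B}_\eps}
\newcommand{\Bs}{\mathsf{B}_\eps^\star}
\newcommand{\T}{\mathsf{T}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Sp}{\mathcal{S}}
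\newcommand{\A}{\mathcal{A}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\bf Sinkhorn Barycenters at a Near-Optimal Rate via\\ Reweighted Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the number of Frank-Wolfe iterations, and of support points, needed to compute a barycenter for the Sinkhorn divergence. With regularization $\eps$ and a cost bounded by $\D$, the known guarantee for accuracy $\delta$ is $O(\eps e^{3\D/\eps}/\delta)$ iterations. We show that the standard algorithm does need exponentially many iterations, already for two measures in the plane. We then remove the exponential by changing only the way the weights are updated. For the quadratic cost in $\R^d$, the new method needs $O_d\big((\D/\eps)^d\log^{d+2}(\D/\delta)\big)$ iterations, with no assumption on the input measures. This is optimal up to the factor $\log^2(\D/\delta)$: at high accuracy, the worst-case support size of a $\delta$-approximate barycenter is exactly of order $(\D/\eps)^d\log^d(\D/\delta)$. The same method improves the known rates for general costs and for sampled inputs.
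\end{abstract}

\section{Introduction}

Optimal transport barycenters average probability measures in a way that respects the geometry of the underlying space \cite{AC,CD}. In applications the transport cost is usually regularized by entropy, and the resulting bias is corrected by passing to the Sinkhorn divergence \cite{Feydy,Janati}. The support of the barycenter is unknown, so an algorithm must either fix a grid or search for it.

Luise, Salzo, Pontil and Ciliberto \cite{LSPC} proposed to search for it with the Frank-Wolfe (FW) algorithm, which adds one point per iteration. They proved that the error after $k$ iterations is at most $48\eps e^{3\D/\eps}/(k+2)$, where $\eps$ is the regularization and $\D$ bounds the cost. For inputs known through $n$ samples their bound is of order $e^{3\D/\eps}/\min(k,\sqrt n)$. To our knowledge this is still the best published global rate for a free-support method on this problem. It is informative only when $k$ is exponentially large in $\D/\eps$, and in practice $\eps$ is much smaller than $\D$.

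Later work has gone in other directions. Shen et al.\ \cite{Shen} obtain a rate of convergence to stationarity for a particle method; the same exponential enters their analysis, and they leave its removal to future work. The scheme of \cite{Janati} has fixed support. The guarantees of \cite{CV} and \cite{AB} concern doubly regularized and unregularized barycenters respectively. For a single measure and fixed $\eps$, Kokot and Luedtke \cite{KL} construct Sinkhorn coresets of polylogarithmic size. Corrective FW methods over measures converge linearly in the long run, provided that the solution is sparse and nondegenerate \cite{FGW,BCFW}. On the statistical side, \cite{PPC} treats barycenters with a prescribed number of atoms, and \cite{Bel} gives conditions under which Sinkhorn potentials can be estimated with constants polynomial in $1/\eps$.

In this work we keep the rule of \cite{LSPC} for selecting new points and replace their rule for the weights. The analysis does not rest on the smoothness of the objective, which is exponentially poor. It rests on the regularity of its gradients as functions of the space variable.

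\paragraph{Contributions.} $i$) We prove that the algorithm of \cite{LSPC} can keep a constant error for $e^{\Omega(1/\eps)}$ iterations. $ii$) We give a reweighted FW algorithm which, for the quadratic cost, reaches accuracy $\delta$ in $O_d((\D/\eps)^d\log^{d+2}(\D/\delta))$ iterations. In fixed dimension this is an exponential gain in both $1/\eps$ and $1/\delta$. $iii$) We show that every method adding one point per iteration needs as many iterations, up to the factor $\log^2(\D/\delta)$. $iv$) For the same algorithm we obtain rates without exponential constants for Lipschitz costs, smooth costs and sampled inputs. In the dimension-free bound we lower the exponent from $3\D/\eps$ to $2\D/\eps$.

\medskip
Sec.~\ref{sec:back} fixes notation. Sec.~\ref{sec:fw} examines standard FW and the regularity of the gradients. Sec.~\ref{sec:alg} presents the algorithm, Sec.~\ref{sec:conv} its rates and Sec.~\ref{sec:lower} the lower bounds. Sec.~\ref{sec:concl} lists open questions. The proofs are in the supplementary material.

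\section{Background}\label{sec:back}

Let $\X\subset\R^d$ be compact and let $\prob(\X)$ be its set of probability measures. The cost $\cost\colon\X\times\X\to\R_+$ is continuous and symmetric, with maximum $\D>0$. We fix $\eps>0$ and assume that $e^{-\cost/\eps}$ is a positive definite kernel. This holds for $|x-y|$ and for the \emph{quadratic cost} $|x-y|^2$. We write $\alpha(z)$ for $\alpha(\{z\})$. Unless stated otherwise, $C$ denotes a universal constant and $C_d,c_d$ denote positive constants that depend only on $d$. Their values may change from line to line.

The entropic transport cost has the primal and dual forms
\begin{align}
\OT(\alpha,\beta)&=\min_{\pi\in\Pi(\alpha,\beta)}\int\cost\,d\pi+\eps\KL(\pi|\alpha\otimes\beta)\label{eq:primal}\\
&=\max_{u,v\in\mathcal C(\X)}\scal u\alpha+\scal v\beta-\eps\int\big(e^{(u\oplus v-\cost)/\eps}-1\big)\,d(\alpha\otimes\beta),\label{eq:dual}
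\end{align}
where $\Pi(\alpha,\beta)$ is the set of couplings. Define
\[
\T_\mu(w)(x)=-\eps\log\int e^{(w(y)-\cost(x,y))/\eps}\,d\mu(y).
\]
The equations $u=\T_\beta(v)$, $v=\T_\alpha(u)$ on $\X$ have a solution, unique up to the shifts $(u+t,v-t)$ \cite{Feydy}, \cite[App.~B]{LSPC}. These \emph{Sinkhorn potentials} attain the maximum in \eqref{eq:dual}, so $\OT(\alpha,\beta)=\scal u\alpha+\scal v\beta$. For $\beta=\alpha$ one can take $u=v=p$, the \emph{symmetric potential} of $\alpha$. Every function $\T_\mu(w)$ has oscillation at most $\D$. We use the convexity results of \cite{Feydy} in the following form.

\begin{proposition}\label{prop:convex}
Let $(u,v)$ be the potentials of $(\alpha,\beta)$ and $p$ the symmetric potential of $\alpha$. For every $\alpha'\in\prob(\X)$,
\[
\OT(\alpha',\beta)\ge\OT(\alpha,\beta)+\scal u{\alpha'-\alpha},\qquad
\OT(\alpha',\alpha')\le\OT(\alpha,\alpha)+2\scal p{\alpha'-\alpha}.
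\]
\end{proposition}

\paragraph{Sinkhorn barycenters.} The Sinkhorn divergence is $\sink(\alpha,\beta)=\OT(\alpha,\beta)-\frac12\OT(\alpha,\alpha)-\frac12\OT(\beta,\beta)$. For $\beta_1,\dots,\beta_m\in\prob(\X)$ and weights $\omega_j\ge0$ of sum $1$, set
\[
\B(\alpha)=\sum_{j=1}^m\omega_j\sink(\alpha,\beta_j),\qquad\Bs=\inf_{\prob(\X)}\B .
\]
The gradient of $\B$ at $\alpha$ is $\varphi_\alpha=\sum_j\omega_ju_j-p$, where $u_j$ is the first potential of $(\alpha,\beta_j)$. We choose its additive constant so that $\|\varphi_\alpha\|_\infty\le\D$. Let $\Delta(\alpha',\alpha)=\B(\alpha')-\B(\alpha)-\scal{\varphi_\alpha}{\alpha'-\alpha}$. Prop.~\ref{prop:convex}, applied at $\alpha$ and at $\alpha'$, gives
\begin{equation}\label{eq:breg}
0\le\Delta(\alpha',\alpha)\le\scal{\varphi_{\alpha'}-\varphi_\alpha}{\alpha'-\alpha}.
\end{equation}
In particular the error is bounded by the \emph{FW gap}:
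\begin{equation}\label{eq:gap}
\B(\alpha)-\Bs\le\scal{\varphi_\alpha}\alpha-\min_\X\varphi_\alpha\le2\D .
\end{equation}

\section{Sinkhorn barycenters with standard Frank-Wolfe}\label{sec:fw}

The algorithm of \cite{LSPC} starts at $\alpha_0=\delta_{x_0}$ and iterates
\begin{equation}\label{eq:fw}
x_{k+1}=\textsc{Minimize}(\varphi_{\alpha_k}),\qquad\alpha_{k+1}=\tfrac k{k+2}\,\alpha_k+\tfrac2{k+2}\,\delta_{x_{k+1}},
\end{equation}
where \textsc{Minimize} returns a minimizer over $\X$. Its guarantee \cite[Thm.~5]{LSPC} is
\begin{equation}\label{eq:old}
\B(\alpha_k)-\Bs\le\frac{48\,\eps\,e^{3\D/\eps}}{k+2}.
\end{equation}

\paragraph{Curvature.} The constant in \eqref{eq:old} comes from a bound on the curvature of $\B$, which can be sharpened. Set
\[
\Gamma=(\eps+\D)\,e^{2\D/\eps},\qquad\text{so that}\qquad 2e\D\le\Gamma\le\eps e^{3\D/\eps}.
\]

\begin{proposition}\label{prop:curv}
Let $\alpha\in\prob(\X)$, $x\in\X$, $\gamma\in[0,1]$ and $\alpha'=(1-\gamma)\alpha+\gamma\delta_x$. Then $\Delta(\alpha',\alpha)\le\min\{4\D\gamma,\frac32\Gamma\gamma^2\}$.
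\end{proposition}

The usual FW induction then improves the right-hand side of \eqref{eq:old} to $6\Gamma/(k+2)$. However, no analysis of \eqref{eq:fw} can remove the exponential.

\begin{theorem}\label{thm:slow}
There are a set $\X\subset\R^2$ of six points, a starting point $x_0$, weights $\omega_1,\omega_2$, and measures $\beta_1,\beta_2$ with two atoms each, such that for the quadratic cost and every $\eps\le1/4$ the iterates \eqref{eq:fw} satisfy
\[
\B(\alpha_k)-\Bs\ge2\qquad\text{for all }k\le e^{1/(2\eps)}.
\]
\end{theorem}

The reason is that $\B$ approaches a nonsmooth function as $\eps\to0$, and FW can fail on nonsmooth functions \cite{Nes}. Appendix~\ref{app:slow} shows that this failure occurs for barycenters.

\paragraph{Regularity of the gradients.} Although $\varphi_\alpha$ is very sensitive to $\alpha$, each single gradient is a regular function on $\X$. We measure this as follows.

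\begin{definition}
Let $M,r\ge1$ be integers and $0<\eta\le\D$. The problem is \emph{$(M,r,\eta)$-approximable} if $\X$ can be partitioned into at most $M$ sets $Y$ with the following property. There is a space $V_Y$ of functions on $Y$, of dimension at most $r$ and containing the constants, such that every $\varphi_\alpha$ is within $\eta$ of some element of $V_Y$, uniformly on $Y$.
\end{definition}

For an integer $s\ge1$, call the cost \emph{$s$-smooth} if it extends to $\mathcal Q\times\X$, for a closed cube $\mathcal Q\supset\X$, with jointly continuous derivatives up to order $s$ in the first variable.

\begin{proposition}\label{prop:approx}
The following holds for arbitrary input measures.
\begin{enumerate}[{\rm(i)}]
\item For the quadratic cost, $\eps\le\D$ and any integer $q\ge2$, the problem is $(M,r,\eta)$-approximable with $M\le(17\D/\eps)^d$, $r=(q+1)^d$ and $\eta=3\D\,2^{-q}$.
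\item For an $s$-smooth cost, $\eps\le1$ and any integer $n\ge1$, it is $(n^d,s^d,\eta)$-approximable with $\eta=C_1\eps^{1-s}n^{-s}$, provided that $\eta\le\D$. Here $C_1>0$ depends only on $\cost,\mathcal Q,s,d$.
\end{enumerate}
\end{proposition}

\section{Algorithm: reweighted Frank-Wolfe}\label{sec:alg}

The algorithm stores the set $\Sp$ of points found so far, a subset $\A\subset\Sp$ of \emph{active} points, a \emph{target weight} $b_z\in(0,1]$ for each $z\in\A$, and a scale $\tau>0$. The weights are chosen by minimizing
\begin{equation}\label{eq:J}
\J(\alpha)=\B(\alpha)-\tau\sum_{z\in\A}\rho\Big(\frac{\alpha(z)}{b_z}\Big),\qquad\rho(t)=1-(1-t)_+^2 .
\end{equation}
This convex functional pays a reward $\tau$ for each active point that reaches its target. Its gradient $\psi_\alpha$ equals $\varphi_\alpha(z)-\tau\rho'(\alpha(z)/b_z)/b_z$ at $z\in\A$, and $\varphi_\alpha$ elsewhere. The minimization need not be exact. We call $\alpha\in\prob(\Sp)$ \emph{balanced} if
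\begin{equation}\label{eq:bal}
\scal{\psi_\alpha}\alpha-\min_\Sp\psi_\alpha\le\tau/16 .
\end{equation}

\begin{algorithm}[ht]
\caption{\sc Reweighted Frank-Wolfe}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x_0\in\X$ and $K\ge1$. \quad {\bf Initialize:} $\Sp=\{x_0\}$, $\A=\varnothing$, $\tau=\D$.
\STATE {\bf For} $k=0,1,\dots,K-1$
\STATE \quad Compute a balanced $\alpha\in\prob(\Sp)$.
\STATE \quad {\bf While} some $z\in\A$ has $\alpha(z)<b_z/8$ \hfill\emph{(deactivation)}
\STATE \qquad Remove $z$ from $\A$, keep it in $\Sp$, and compute a new balanced $\alpha$.
\STATE \quad Set $\alpha_k=\alpha$, \ $x=\textsc{Minimize}(\varphi_{\alpha_k})$, \ $g_k=\scal{\varphi_{\alpha_k}}{\alpha_k}-\varphi_{\alpha_k}(x)$.
\STATE \quad {\bf If} $g_k\le\tau(|\A|+1)$, replace $\tau$ by $\tau/2$. \hfill\emph{(halving)}
\STATE \quad {\bf Else} \hfill\emph{(insertion)}
\STATE \qquad For $t=1,\frac12,\frac14,\dots$ minimize $\J$ within $\tau/8$ on $\{\alpha'\in\prob(\Sp\cup\{x\}):\alpha'(x)=t\}$,
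\STATE \qquad and stop at the first $t$ for which the value found is at most $\J(\alpha_k)+\tau/2$.
\STATE \qquad Set $b_x=t$ and add $x$ to $\Sp$ and to $\A$.
\STATE {\bf Return:} an iterate $\bar\alpha_K$ whose gap equals $G_K=\min_{k<K}g_k$.
\end{algorithmic}
\end{algorithm}

Like \eqref{eq:fw}, Alg.~\ref{alg} calls \textsc{Minimize} once per iteration, on the gradient at the current measure. The output has at most $K$ atoms, and by \eqref{eq:gap} the computed number $G_K$ bounds its error. The algorithm does not use the spaces $V_Y$ or any regularity constant.

\paragraph{Why the active set stays small.} A new point receives, up to a factor $2$, the largest target that it can afford. Suppose that, on the space $V_Y$, evaluation at the new point were close to a small combination of evaluations at active points. Mass could then be taken from those points at almost no cost, and the target would have been larger. So the active points are quantitatively independent, and a determinant bounds their number. Moreover, an insertion gains more than a later deactivation loses, which bounds the number of iterations. This combination of a determinant and a potential function is borrowed from the cutting-plane method of Atkinson and Vaidya \cite{AV}, which works with a logarithmic barrier in a given finite-dimensional space.

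\begin{remark}[Cost of the weight updates]\normalfont
As in \cite[Thm.~5]{LSPC}, we assume that potentials are computed exactly and we count calls to \textsc{Minimize}, the only nonconvex step. Our iterations cost more than those of \eqref{eq:fw}, but the exponential is not hidden in them. A run solves $O(K^2)$ convex problems on simplices of dimension at most $K$. By Lemma~\ref{lem:target} and Prop.~\ref{prop:curv}, $\|\psi_\alpha\|_\infty\le129\D$ and $\J$ has curvature $O(\Gamma)$ along FW directions. Hence minimizing $\J$ within $\tau^2/(C\Gamma)$ ensures \eqref{eq:bal}. Since $\tau\ge2^{-K}\D$, the ellipsoid method solves all these problems with a number of evaluations of $\B$ and its gradient that is polynomial in $K$ and $\log(\Gamma/\D)$. The latter is $O(\D/\eps)$ for $\eps\le\D$.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

The following is our main result. No constant depends on $m$, on the weights $\omega_j$ or on the measures $\beta_j$.

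\begin{theorem}\label{thm:main}
The output of Alg.~\ref{alg} satisfies $\B(\bar\alpha_K)-\Bs\le G_K$, and the following bounds hold.
\begin{enumerate}[{\rm(i)}]
\item For every cost, $G_K\le C(\eps+\D)e^{2\D/\eps}/K$.
\item If $\cost$ is $L$-Lipschitz in each variable, then $G_K\le C\big(\D+L\operatorname{diam}\X\big)K^{-1/d}$ for every $\eps$.
\item If $\cost$ is $s$-smooth, $\eps\le1$ and $K\ge2$, then $G_K\le C_2\,\eps^{1-s}K^{-s/d}(\log K)^{1+2s/d}$, where $C_2$ depends only on $\cost,\mathcal Q,s,d$.
\item If $\cost$ is the quadratic cost, $\eps\le\D$ and $0<\delta\le\D/2$, then $G_K\le\delta$ as soon as
\begin{equation}\label{eq:main}
K\ge C_d\Big(\frac\D\eps\Big)^d\log^{d+2}\frac\D\delta .
\end{equation}
\end{enumerate}
\end{theorem}

By (i), the guarantee is never worse than \eqref{eq:old}, up to a universal constant. By (ii), the method is as accurate as a fixed grid of $K$ points however small $\eps$ is, in contrast with Thm.~\ref{thm:slow}. By (iv), the error decays like $\exp\big(-c_d(K\eps^d/\D^d)^{1/(d+2)}\big)$. Parts (iii) and (iv) follow from Prop.~\ref{prop:approx} and a general bound for approximable problems, Thm.~\ref{thm:abstract}. Two logarithms can be removed from the size of the support by a final reduction.

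\begin{corollary}\label{cor:sparse}
In the setting of Thm.~\ref{thm:main}(iv), Carath\'eodory reduction turns $\bar\alpha_K$ into a probability measure with at most $C_d(\D/\eps)^d\log^d(\D/\delta)$ atoms and error at most $2\delta$.
\end{corollary}

\paragraph{General setting.} When the $\beta_j$ are known through samples, we run the algorithm on their empirical measures. We compare the two objectives uniformly, with the Sobolev argument of \cite{Gen}, and thereby avoid estimating the potentials. This gives a counterpart of \cite[Thm.~7]{LSPC} with no exponential factor.

\begin{theorem}\label{thm:sample}
Let $\cost$ be $s$-smooth with $s>d/2$, and let $\eps\le1$. Draw $n$ points from each $\beta_j$, all independently, and run Alg.~\ref{alg} on the empirical measures. For $\kappa\in(0,1]$, with probability at least $1-\kappa$,
\[
\B(\bar\alpha_K)-\Bs\le G_K+C_3\,\eps^{1-s}\sqrt{\frac{\log(3/\kappa)}n}.
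\]
Here $G_K$ obeys the bounds of Thm.~\ref{thm:main}, and $C_3$ depends only on $\cost,\mathcal Q,s,d$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

The Gaussian kernel $e^{-|x-y|^2/\eps}$ has length scale $\sqrt\eps$, so one might expect $\eps^{-d/2}$ in place of $\eps^{-d}$ in \eqref{eq:main}. The next result shows that $\eps^{-d}$ is correct. It constrains the output of any algorithm, whatever its running time.

\begin{theorem}\label{thm:lower}
Let $\X=[-1,1]^d$ with the quadratic cost, $\eps\le1$ and $K\ge1$. There are finitely many measures $\beta_j$ on $\{-1,1\}^d$ and weights $\omega_j$ such that every $\alpha\in\prob(\X)$ with at most $K$ atoms satisfies
\[
\B(\alpha)-\Bs\ge c_d\,\eps^{d+1}K^{-3d-4}\exp\big(-5d\,\eps K^{1/d}\big).
\]
\end{theorem}

The proof exhibits a measure with density bounded from below as the exact barycenter of a family of measures on the corners of the cube. The associated transport plans switch between corners across layers of width $\eps$. These layers occur at every location, so a good approximation must resolve the scale $\eps$ everywhere.

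\begin{corollary}\label{cor:sharp}
Let $\X=[-1,1]^d$ with the quadratic cost, $\eps\le1$ and $0<\delta\le c_d\eps^{C_d}$. Let $K^\star(\eps,\delta)$ be the least $K$ such that every barycenter problem admits a measure with at most $K$ atoms and error at most $\delta$. Then, up to factors that depend only on $d$,
\[
K^\star(\eps,\delta)\asymp\Big(\frac{\log(1/\delta)}\eps\Big)^d .
\]
\end{corollary}

In this range, \eqref{eq:main} is therefore optimal up to $\log^2(1/\delta)$ among all methods that add one atom per iteration.

\begin{remark}[High dimension]\label{rem:simplex}\normalfont
A dimension-free bound such as Thm.~\ref{thm:main}(i) must contain an exponential. Let $\X$ be the $N$ vertices of a regular simplex with squared edge length $\D$, let $m=1$, and let $\beta$ be uniform. The uniform measure on $n$ vertices has entropic cost $h(n)=\D-\eps\log(1+(e^{\D/\eps}-1)/n)$ with itself. The potentials of $(\beta,\beta)$ are constant, so $\OT(\alpha,\beta)\ge h(N)$ by Prop.~\ref{prop:convex}. If $\alpha$ has at most $K\le N$ atoms, concavity and symmetry give $\OT(\alpha,\alpha)\le h(K)$. The error is thus at least $(h(N)-h(K))/2$, which tends to $\frac\eps2\log(1+(e^{\D/\eps}-1)/K)$ as $N\to\infty$.
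\end{remark}

\section{Conclusion}\label{sec:concl}

In fixed dimension, the exponential constant in the FW rate for Sinkhorn barycenters is caused by the standard weights. With a convex reweighting, the same point selection rule needs a number of iterations polynomial in $1/\eps$ and $\log(1/\delta)$ for the quadratic cost, and this number is nearly optimal. We leave three questions open. The first is whether the factor $\log^2(\D/\delta)$ can be removed from the iteration count. The second is the optimal dependence on $\eps$ for bounded $m$, since Thm.~\ref{thm:lower} uses many input measures. The third is the optimal dimension-free exponent, which lies between $\D/\eps$ and $2\D/\eps$.

\newpage
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\section*{\LARGE Supplementary Material}

Appendix~\ref{app:reg} proves the three propositions on the barycenter functional. Appendix~\ref{app:alg} analyzes Alg.~\ref{alg}, and Appendix~\ref{app:rates} deduces the results of Sec.~\ref{sec:conv}. Appendix~\ref{app:slow} gives the slow instance for standard FW. Appendix~\ref{app:lower} proves the lower bound on the support size.

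\section{Regularity of the barycenter functional}\label{app:reg}

\begin{proof}[Proof of Prop.~\ref{prop:convex}]
Use $(u,v)$ in the dual problem \eqref{eq:dual} for $(\alpha',\beta)$. The last integral vanishes because $u=\T_\beta(v)$, and the first inequality follows.

Let $p'$ be the symmetric potential of $\alpha'$. The measures $e^{p/\eps}\alpha$ and $e^{p'/\eps}\alpha'$ have norm $1$ for the bilinear form with kernel $e^{-\cost/\eps}$. Their inner product is $\int e^{(p'-p)/\eps}d\alpha'$, which is therefore at most $1$. By Jensen's inequality, $\OT(\alpha',\alpha')=2\scal{p'}{\alpha'}\le2\scal p{\alpha'}$. This is the second inequality.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:curv}]
The bound $4\D\gamma$ follows from \eqref{eq:breg}. It implies the other bound when $\gamma>1/2$, since $8\D\le\frac32\Gamma$. So let $\gamma\le1/2$, and put $R=2\D/\eps$.

Fix $\beta=\beta_j$. Let $(u,v)$ and $(u',v')$ be the potentials of $(\alpha,\beta)$ and $(\alpha',\beta)$. The probability measures $\pi_z=e^{(u(z)+v-\cost(z,\cdot))/\eps}\beta$ satisfy $\int\pi_z\,d\alpha(z)=\beta$ and $\pi_x\le e^R\pi_z$. The function $w=(v'-v)/\eps$ has oscillation at most $R$. Let $\bar w(z)$ and $V(z)$ be its mean and variance under $\pi_z$, and set $\ell(z)=\log\int e^wd\pi_z-\bar w(z)$. Then $u'-u=-\eps(\bar w+\ell)$.

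We bound $\ell$ from below as in self-concordant analysis \cite{Bach,CDV}. For $t\in[0,1]$, the probability measure proportional to $e^{tw}\pi_z$ dominates $e^{-tR}\pi_z$, so the variance of $w$ under it is at least $e^{-tR}V(z)$. Taylor's formula and $e^{-R}\ge(2-R)/(2+R)$ give
\[
\ell(z)\ge V(z)\int_0^1(1-t)e^{-tR}dt=V(z)\,\frac{R-1+e^{-R}}{R^2}\ge\frac{V(z)}{2+R}.
\]
Also $|\bar w(x)-\bar w(z)|^2\le\int(w-\bar w(z))^2d\pi_x\le e^RV(z)$. Hence
\begin{align*}
\OT(\alpha',\beta)-\OT(\alpha,\beta)-\scal u{\alpha'-\alpha}
&=\scal{u'-u}{\alpha'}+\scal{v'-v}\beta=\eps\scal{\bar w}\alpha-\eps\scal{\bar w+\ell}{\alpha'}\\
&\le\eps\int\Big[\gamma e^{R/2}\sqrt{V}-\frac{V}{2(2+R)}\Big]d\alpha
\le\eps\gamma^2e^R\,\frac{2+R}2=\Gamma\gamma^2 .
\end{align*}

For the remaining term let $H=e^{(p\oplus p-\cost)/\eps}$. For every $z$, the function $H(z,\cdot)$ has $\alpha$-mean $1$ and its logarithm has oscillation at most $R$. So $H\le e^R$ and $\int H\,d(\alpha'\otimes\alpha')=1+\gamma^2(H(x,x)-1)$. Using $(p,p)$ in \eqref{eq:dual} for $(\alpha',\alpha')$, we get
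\[
-\tfrac12\OT(\alpha',\alpha')+\tfrac12\OT(\alpha,\alpha)+\scal p{\alpha'-\alpha}\le\tfrac\eps2\gamma^2e^R\le\tfrac12\Gamma\gamma^2 .
\]
Average the first estimate over $j$ and add the second.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:approx}]
(i) Here $\operatorname{diam}\X=\sqrt\D$. Let $u=\T_\mu(w)$ and $z\in\X$. Expanding the square gives a probability measure $\nu$ on $\X$ such that
\[
u(z+h)=u(z)+|h|^2-\eps f_h(1),\qquad f_h(t)=\log\int e^{2t\scal h{y-z}/\eps}d\nu(y).
\]
Let $|h|\le\eps/(8\sqrt\D)$ and let $t$ be complex with $|t|\le2$. The exponent has modulus at most $1/2$, so the integral is within $e^{1/2}-1<2/3$ of $1$. Thus $f_h$ is holomorphic on this disc and $|f_h|\le\log3$. Its $n$-th Taylor coefficient is a homogeneous polynomial of degree $n$ in $h$, and has modulus at most $2^{-n}\log3$ by Cauchy's estimate.

On the ball of radius $\eps/(8\sqrt\D)$ around $z$, each potential is therefore within $\eps2^{-q}\log3$ of a polynomial of degree at most $q$. So each $\varphi_\alpha$ is within $3\D2^{-q}$ of such a polynomial. By a volume comparison, $(1+16\D/\eps)^d$ such balls suffice to cover $\X$.

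(ii) The formula for $u=\T_\mu(w)$ defines $u$ on $\mathcal Q$. Let $\E_x$ denote expectation under the probability measure proportional to $e^{(w-\cost(x,\cdot))/\eps}\mu$. Then
\[
\partial_iu(x)=\E_x[\partial_i\cost],\qquad\partial_i\E_x[F]=\E_x[\partial_iF]-\eps^{-1}\mathrm{Cov}_x(F,\partial_i\cost).
\]
By induction we recover the estimate of \cite{Gen}:
\begin{equation}\label{eq:deriv}
\text{all derivatives of $u$ of orders $1,\dots,s$ are $O(\eps^{1-s})$ on $\mathcal Q$,}
\end{equation}
with a constant that depends only on $\cost,\mathcal Q,s,d$. Split $\mathcal Q$ into $n^d$ equal cubes and use Taylor polynomials of degree $s-1$.
\end{proof}

\section{Analysis of reweighted Frank-Wolfe}\label{app:alg}

We use the following properties of $\rho$ on $\R_+$. It is concave and nondecreasing, $0\le\rho(t)\le\min\{1,2t\}$, $t\rho'(t)\le1/2$, and $\rho'$ is $2$-Lipschitz. Given $\alpha$ and $\alpha'$, write $t_z=\alpha(z)/b_z$ and $t'_z=\alpha'(z)/b_z$, and set
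\[
Q(\alpha',\alpha)=\sum_{z\in\A}\big[\rho(t_z)+\rho'(t_z)(t'_z-t_z)-\rho(t'_z)\big].
\]
The term of index $z$ is at most $(t_z'-t_z)^2$, and it vanishes if $t_z,t'_z\ge1$. At each call to \textsc{Minimize},
\begin{equation}\label{eq:active}
\alpha_k(z)\ge b_z/8\quad\text{for all }z\in\A,\qquad\text{and hence}\qquad\sum_{z\in\A}b_z\le8 .
\end{equation}
The search over $t$ in an insertion terminates, since $\J((1-t)\alpha_k+t\delta_x)\to\J(\alpha_k)$ as $t\to0$.

\begin{lemma}[Insertions]\label{lem:test}
Suppose that $x$ is inserted at iteration $k$. Let $\alpha=\alpha_k$, and let $\Sp,\A,\tau$ have their values just before the insertion.
\begin{enumerate}[{\rm(i)}]
\item We have $\varphi_\alpha(x)\le\min_\Sp\varphi_\alpha-g_k/2$. In particular $x\notin\Sp$, so a deactivated point never becomes active again.
\item If $\alpha'\in\prob(\Sp\cup\{x\})$ satisfies $\alpha'(x)=2b_x$ and $\alpha'\le2\alpha$ on $\Sp$, then
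\[
\Delta(\alpha',\alpha)+\tau Q(\alpha',\alpha)>5\tau/16 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\min_\Sp\psi_\alpha$, so that $\lambda\le\min_\Sp\varphi_\alpha$. By \eqref{eq:bal}, $t\rho'(t)\le1/2$ and $g_k>\tau(|\A|+1)$,
\[
\lambda\ge\scal{\varphi_\alpha}\alpha-\tau|\A|/2-\tau/16\ge\scal{\varphi_\alpha}\alpha-g_k/2=\varphi_\alpha(x)+g_k/2 .
\]
This proves (i). In (ii) we have $2b_x\le1$, so the value $t=2b_x$ was tried and rejected. Therefore
\[
\tfrac38\tau<\J(\alpha')-\J(\alpha)=\Delta(\alpha',\alpha)+\tau Q(\alpha',\alpha)+\scal{\psi_\alpha-\lambda}{\alpha'-\alpha}.
\]
The function $\psi_\alpha-\lambda$ is negative at $x$ and nonnegative on $\Sp$, where $\alpha'-\alpha\le\alpha$. So the last term is at most $\scal{\psi_\alpha-\lambda}\alpha\le\tau/16$.
\end{proof}

\begin{lemma}[Size of the targets]\label{lem:target}
At all times, every $z\in\A$ satisfies
\[
b_z\ge\underline b:=\tfrac1{64}\max\big\{\tau/\D,\sqrt{\tau/\Gamma}\big\}.
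\]
Consequently $|\A|\le512\sqrt{\Gamma/\tau}$ at each call to \textsc{Minimize}.
\end{lemma}

\begin{proof}
We have $\underline b\le1/64$, and $\underline b$ never increases. By induction it suffices to consider a newly inserted point $x$. Suppose that $b_x<\underline b$, and let $t=2b_x$ and $\alpha'=(1-t)\alpha+t\delta_x$. Prop.~\ref{prop:curv} gives $\Delta(\alpha',\alpha)\le\min\{8\D\underline b,6\Gamma\underline b^2\}\le\tau/8$. Only points with $t_z<2$ contribute to $Q$, and each contributes at most $t^2t_z^2\le2t^2\alpha(z)/\underline b$. So $Q(\alpha',\alpha)\le8\underline b\le1/8$, which contradicts Lemma~\ref{lem:test}(ii). The bound on $|\A|$ follows from \eqref{eq:active}.
\end{proof}

The next lemma is the core of the analysis.

\begin{lemma}[Size of the active set]\label{lem:count}
If the problem is $(M,r,\eta)$-approximable, then at each call to \textsc{Minimize}
\[
|\A|\le C\Big(M+\frac\eta\tau\Big)\,r\log\frac{2r\D}\tau .
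\]
\end{lemma}

\begin{proof}
\emph{Grouping.} Put $w=\tau/(16\eta)$. By \eqref{eq:active}, at most $16/w$ active points have $b_z>w/2$. Split the others greedily into groups, each contained in one set $Y$ and with total target at most $w$. In each $Y$, all groups but one have total target above $w/2$. So there are at most $M+16/w$ groups, and it suffices to bound the size of each by $Cr\log(2r\D/\tau)$.

Let $z_0,\dots,z_n$ be a group, listed in order of insertion, and write $b_i=b_{z_i}$. Let $V$ be the restriction of $V_Y$ to the group, with dimension $r'\le r$ and with the maximum norm $\|\cdot\|$. Choose $r'$ points of the group that maximize the absolute determinant of the evaluation matrix of a basis of $V$. By Cramer's rule, the associated Lagrange functions form a map $\Phi$ from the group to $[-1,1]^{r'}$. Every $f\in V$ equals $\scal a\Phi$ for a vector $a$ with $|a|\le\sqrt r\,\|f\|$. Set
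\[
\mathbf e_i=b_i\Phi(z_i),\qquad\zeta=\frac\tau{64\D\sqrt r},\qquad H_i=\zeta^2I+\sum_{j=1}^i\mathbf e_j\mathbf e_j^\top .
\]

\emph{Independence.} We claim that
\begin{equation}\label{eq:lev}
\mathbf e_i^\top H_{i-1}^{-1}\mathbf e_i>2^{-10}\qquad\text{for }1\le i\le n .
\end{equation}
Suppose that this fails for some $i$. Let $y=H_{i-1}^{-1}\mathbf e_i$ and $h_j=\scal{\mathbf e_j}y$ for $1\le j<i$. Then
\[
\mathbf e_i-\sum_{j=1}^{i-1}h_j\mathbf e_j=\zeta^2y,\qquad\sum_{j=1}^{i-1}h_j^2+\zeta^2|y|^2\le2^{-10}.
\]
So the signed measure $\sigma_0=b_i\delta_{z_i}-\sum_{j=1}^{i-1}h_jb_j\delta_{z_j}$ satisfies
\[
|\scal f{\sigma_0}|\le\sqrt r\,\|f\|\,\frac\zeta{32}=\frac{\tau\|f\|}{2048\,\D}\qquad\text{for all }f\in V.
\]
Let $h_0=\scal1{\sigma_0}/b_0$. Since $1\in V$, and $b_0\ge\tau/(64\D)$ by Lemma~\ref{lem:target}, we have $|h_0|\le1/32$. The measure $\sigma=2(\sigma_0-h_0b_0\delta_{z_0})$ has mass zero and total variation at most $2w$. It satisfies $|\scal f\sigma|\le\tau\|f\|/(512\D)$ for $f\in V$.

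Now return to the iteration at which $z_i$ was inserted, with iterate $\alpha$ and scale $\tau'\ge\tau$. The points $z_0,\dots,z_{i-1}$ were active then, by Lemma~\ref{lem:test}(i). Thus $\alpha(z_j)\ge b_j/8$ for $j<i$, whereas $|\sigma(z_j)|\le b_j/16$. Hence $\alpha'=\alpha+\sigma$ is a probability measure to which Lemma~\ref{lem:test}(ii) applies. We have
\[
Q(\alpha',\alpha)\le4\sum_{j=0}^{i-1}h_j^2\le\frac1{128}.
\]
On the group, $\varphi_{\alpha'}-\varphi_\alpha$ is within $2\eta$ of some $f\in V$, and $\|f\|\le2\D+2\eta\le4\D$. By \eqref{eq:breg},
\[
\Delta(\alpha',\alpha)\le2\eta\cdot2w+\frac\tau{128}=\frac\tau4+\frac\tau{128}.
\]
So $\Delta+\tau'Q\le17\tau'/64<5\tau'/16$, a contradiction. This proves \eqref{eq:lev}.

\emph{Counting.} The matrix determinant lemma gives $\det H_i=(1+\mathbf e_i^\top H_{i-1}^{-1}\mathbf e_i)\det H_{i-1}$. Moreover $\sum_j|\mathbf e_j|^2\le r'\sum_jb_j^2\le8r'$. By \eqref{eq:lev} and the AM--GM inequality for the eigenvalues of $H_n$,
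\[
(1+2^{-10})^n\le\frac{\det H_n}{\det H_0}\le\Big(1+\frac8{\zeta^2}\Big)^r .
\]
Since $\tau\le\D$, this yields $n+1\le Cr\log(2r\D/\tau)$.
\end{proof}

\begin{lemma}[Number of iterations]\label{lem:phase}
Let $\tau_i=2^{-i}\D$ and $l\ge0$. Suppose that, for each $i\le l$, the number $N_i\ge1$ bounds $|\A|+1$ at every call to \textsc{Minimize} made with $\tau=\tau_i$. If $K\ge17\sum_{i\le l}N_i$, then $G_K\le\tau_lN_l$.
\end{lemma}

\begin{proof}
Let the algorithm run indefinitely. Write $\J^\star=\min_{\prob(\Sp)}\J$ and consider the potential function
\[
P=\frac{\J^\star-\Bs}\tau+\frac5{16}|\A| .
\]
Initially $P\le2$ by \eqref{eq:gap}, and always $P\ge-|\A|$. By convexity, a balanced $\alpha$ has $\J(\alpha)\le\J^\star+\tau/16$. The three operations act on $P$ as follows.
\begin{itemize}
\item A deactivation raises $\J(\alpha)$ by at most $\tau\rho(1/8)\le\tau/4$. So $\J^\star$ rises by at most $5\tau/16$, and $P$ does not increase.
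\item After an insertion, the accepted measure earns the reward $\tau$ at $x$. So $\J^\star$ falls by at least $\tau-\tau/2-\tau/16=7\tau/16$, and $P$ falls by at least $1/8$.
\item A halving at scale $\tau_i$ raises $(\J(\alpha_k)-\Bs)/\tau$ by $(\B(\alpha_k)-\Bs)/\tau_i\le g_k/\tau_i\le N_i$. So $P$ rises by at most $N_i+1/16$.
\end{itemize}
If iteration $k$ is run at scale $\tau_j$ with $j\le l$, it is preceded by $j$ halvings and $k-j$ insertions. Hence
\[
1-N_j\le2-\frac{k-j}8+\sum_{i<j}\Big(N_i+\frac1{16}\Big),
\]
and so $k+1\le9+\frac32j+8\sum_{i\le j}N_i\le17\sum_{i\le l}N_i$. The scale $\tau_l$ is therefore halved at some iteration $k<K$, and there $g_k\le\tau_lN_l$.
\end{proof}

\begin{theorem}\label{thm:abstract}
Let the problem be $(M,r,\eta)$-approximable and put $\Lambda=\log(4Mr\D/\eta)$. If $K\ge CMr\Lambda^2$, then $G_K\le C\eta r\Lambda$.
\end{theorem}

\begin{proof}
Choose $l\ge0$ with $\eta/(2M)<\tau_l\le\eta/M$. Then $l+1\le2\Lambda$. By Lemma~\ref{lem:count} we can take $N_i=CMr\Lambda$ for all $i\le l$ in Lemma~\ref{lem:phase}.
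\end{proof}

\section{Convergence rates for Sinkhorn barycenters}\label{app:rates}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The first claim is \eqref{eq:gap}, which also gives $G_K\le2\D$.

(i) By Lemma~\ref{lem:target} we can take $N_i=513\sqrt{\Gamma/\tau_i}$ in Lemma~\ref{lem:phase}. Then $17\sum_{i\le l}N_i\le C_0\sqrt{\Gamma/\tau_l}$ for a universal $C_0$. If $K\ge C_0\sqrt{\Gamma/\D}$, take the largest $l$ with $C_0\sqrt{\Gamma/\tau_l}\le K$. Then $\tau_l\le2C_0^2\Gamma/K^2$, so $G_K\le513\sqrt{\Gamma\tau_l}\le C\Gamma/K$. For smaller $K$ we have $G_K\le2\sqrt{\Gamma\D}\le2C_0\Gamma/K$.

(ii) We may assume $G_K>0$. Every $\varphi_\alpha$ is $2L$-Lipschitz, so by Lemma~\ref{lem:test}(i) the points of $\Sp$ are at mutual distance at least $G_K/(4L)$. If at least $K/2$ iterations are insertions, then $|\Sp|\ge2$ and a volume comparison gives $K/2\le(12L\operatorname{diam}\X/G_K)^d$. Thus $G_K\le24L\operatorname{diam}(\X)K^{-1/d}$. Otherwise more than $K/2$ iterations are halvings. At the last of them $g_k\le2^{1-K/2}\D K\le C\D/K$.

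(iii) In this part constants may depend on $\cost,\mathcal Q,s,d$. Let $n=\lfloor c(K/\log^2K)^{1/d}\rfloor$, with $c\le1$ to be chosen. If $n=0$, then $K$ is bounded and $G_K\le2\D$ suffices. Otherwise let $\eta=C_1\eps^{1-s}n^{-s}$; we must show that $G_K=O(\eta\log K)$. If $\eta>\D$, then $G_K\le2\eta$. If $\eta\le\D$, Prop.~\ref{prop:approx}(ii) applies, and $\Lambda=O(\log K)$ uniformly in $c$ and $\eps$. For $c$ small enough, $K$ satisfies the condition of Thm.~\ref{thm:abstract}, which gives the claim.

(iv) If $\delta>\eps/2$, part (ii) with $L=2\sqrt\D$ shows that $K\ge(C\D/\eps)^d$ suffices. So let $\delta\le\eps/2$, and apply Prop.~\ref{prop:approx}(i) with $q\ge\log(\D/\delta)$. Then $\log M\le C_dq$ and $\Lambda\le C_dq$. By Thm.~\ref{thm:abstract},
\[
K\ge C_d(\D/\eps)^dq^{d+2}\quad\Longrightarrow\quad G_K\le C_d\D\,2^{-q}q^{d+1}.
\]
The last quantity is at most $\delta$ for $q=\lceil C_d'\log(\D/\delta)\rceil$, with $C_d'$ large enough.
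\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:sparse}]
Apply Prop.~\ref{prop:approx}(i) with $q=\lceil\log_2(6\D/\delta)\rceil$, so that $\eta\le\delta/2$. Carath\'eodory's theorem for cones gives a nonnegative measure $\tilde\alpha$, carried by at most $Mr$ atoms of $\bar\alpha_K$, that agrees with $\bar\alpha_K$ on every function $f1_Y$ with $f\in V_Y$. In particular it is a probability measure. By \eqref{eq:breg}, $\B(\tilde\alpha)-\B(\bar\alpha_K)\le\scal{\varphi_{\tilde\alpha}}{\tilde\alpha-\bar\alpha_K}\le2\eta\le\delta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sample}]
Constants may depend on $\cost,\mathcal Q,s,d$. Since $s>d/2$, point evaluations are uniformly bounded on the Hilbert space $\mathcal H=W^{s,2}(\mathcal Q)$. By \eqref{eq:deriv}, every potential has $\mathcal H$-norm $O(\eps^{1-s})$ after subtracting a constant. Let $\hat\beta_j$ be the empirical measures. Apply the first inequality of Prop.~\ref{prop:convex} in the second argument of $\OT$, at $\beta_j$ and at $\hat\beta_j$. This gives
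\[
\sup_\alpha|\OT(\alpha,\hat\beta_j)-\OT(\alpha,\beta_j)|=O\big(\eps^{1-s}\|\hat\beta_j-\beta_j\|_{\mathcal H^*}\big).
\]
Let $Z=\sum_j\omega_j\|\hat\beta_j-\beta_j\|_{\mathcal H^*}$. Up to a term independent of $\alpha$, the empirical objective is uniformly within $O(\eps^{1-s}Z)$ of $\B$. Hence $\B(\bar\alpha_K)-\Bs\le G_K+O(\eps^{1-s}Z)$.

By independence, $\E\|\hat\beta_j-\beta_j\|_{\mathcal H^*}^2=O(1/n)$, so $\E Z=O(n^{-1/2})$. Changing one sample from $\beta_j$ changes $Z$ by $O(\omega_j/n)$. McDiarmid's inequality gives $Z=O(\sqrt{\log(3/\kappa)/n})$ with probability at least $1-\kappa$.
\end{proof}

\section{A slow instance for standard Frank-Wolfe}\label{app:slow}

\begin{proof}[Proof of Thm.~\ref{thm:slow}]
Let $y=(10,1)$, $z=(0,10)$, $w=(9,-1)$ and $\X=\{\pm y,\pm z,\pm w\}$. Take
\[
\beta_1=\tfrac12(\delta_y+\delta_{-y}),\qquad\beta_2=\tfrac12(\delta_z+\delta_{-z}),\qquad(\omega_1,\omega_2)=(\tfrac23,\tfrac13),\qquad x_0=-y .
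\]

\emph{The points $\pm w$ are needed.} The relative entropy in \eqref{eq:primal} lies in $[0,\log6]$, so $|\sink-W_2^2|\le\eps\log6$, where $W_2$ is the Wasserstein distance. If $\alpha$ is carried by $\{\pm y,\pm z\}$, then
\[
\sum_j\omega_jW_2^2(\alpha,\beta_j)\ge\int\sum_j\omega_j\operatorname{dist}(x,\operatorname{supp}\beta_j)^2\,d\alpha(x)\ge\tfrac13|y-z|^2=\tfrac{181}3 .
\]
For $\frac12(\delta_w+\delta_{-w})$ the same sum is $\frac23|w-y|^2+\frac13|w+z|^2=\frac{172}3$. So every such $\alpha$ has error at least $3-2\eps\log6\ge2$. It remains to show that $x_{k+1}\ne\pm w$ whenever $k+1\le e^{1/(2\eps)}$.

\emph{The gradient for small $\eps$.} Let $n_0=1$ and $n_k=k(k+1)/2$ for $k\ge1$. For $k\ge1$ we have $\alpha_k=n_k^{-1}\sum_{i=1}^ki\,\delta_{x_i}$, so all weights of $\alpha_k$ are multiples of $1/n_k$. Up to a constant,
\[
u_1(x)=|x|^2-\eps\log\Big(2\cosh\frac{2(\scal yx-t)}\eps\Big),\qquad\text{where}\quad\int\tanh\frac{2(\scal yx-t)}\eps\,d\alpha_k(x)=0 .
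\]
Let $\mu^+$ be the largest median of $\scal y\cdot$ under $\alpha_k$. The mass above $\mu^+$ is at most $\frac12-\frac1{2n_k}$. If $t>\mu^+$, the equation for $t$ forces $\tanh(2(t-\mu^+)/\eps)\le(n_k-1)/(n_k+1)$, that is, $t-\mu^+\le\frac\eps4\log n_k$. The same argument applies from below. So $t$ is within $\frac\eps4\log n_k$ of some median $\mu_1$. Thus, up to a constant, $u_1$ is within $\frac\eps2\log n_k+\eps\log2$ of $|x|^2-2|\scal yx-\mu_1|$. The same holds for $u_2$, with a median $\mu_2$ of $\scal z\cdot$.

At each atom $x$ of $\alpha_k$, the equation $p=\T_{\alpha_k}(p)$ gives $e^{2p(x)/\eps}\alpha_k(x)\le1$, so $p(x)\le\frac\eps2\log n_k$. Let $d_k(x)=\operatorname{dist}(x,\operatorname{supp}\alpha_k)$. Substituting this bound in the equation gives $p\ge d_k^2-\frac\eps2\log n_k$ on $\X$. Substituting again, and keeping only the nearest atom, gives $p\le d_k^2+\frac{3\eps}2\log n_k$.

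Altogether, up to a constant, $\varphi_{\alpha_k}$ is within $2\eps\log(2n_k)$ of $F_k/3$, where
\[
F_k(x)=3\big(|x|^2-d_k(x)^2\big)-4|\scal yx-\mu_1|-2|\scal zx-\mu_2| .
\]
For $k+1\le e^{1/(2\eps)}$ we have $\eps\log(2n_k)\le1$. Hence a point that minimizes $F_k$ with a margin larger than $12$ is the unique minimizer of $\varphi_{\alpha_k}$.

\emph{The trajectory.} The pairs $(\scal yx,\scal zx)$ at $x=y,z,w$ are $(101,10)$, $(10,100)$ and $(89,-10)$. They give the following values of $F_k$, with the minimum of each column in bold.
\begin{center}\small
\begin{tabular}{ccccc}
\toprule
&$k=0$&$k=2$&$k=3$&$k\ge4$ even\\
\midrule
$\operatorname{supp}\alpha_k$&$-y$&$\pm y$&$\pm y,z$&$\pm y,\pm z$\\
$\mu_1$&$-101$&$-101$&$10$&in $[-101,-10]$\\
$\mu_2$&$-10$&$-10$&in $[10,100]$&$-10$\\
\midrule
$y$&$\mathbf{-1757}$&$-545$&$-41-2\mu_2$&$\boldsymbol{-141+4\mu_1}$\\
$-y$&$303$&$303$&$-161-2\mu_2$&$-101-4\mu_1$\\
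$z$&$-1027$&$\mathbf{-907}$&$100+2\mu_2$&$40+4\mu_1$\\
$-z$&$-787$&$-787$&$\boldsymbol{-523-2\mu_2}$&$160+4\mu_1$\\
$w$&$-1597$&$-529$&$-105-2\mu_2$&$-125+4\mu_1$\\
$-w$&$143$&$143$&$-145-2\mu_2$&$191-4|\mu_1+89|$\\
\bottomrule
\end{tabular}
\end{center}
All margins are at least $16$. The case $k=1$ is the reflection of $k=0$. Hence $x_1,\dots,x_4=y,-y,z,-z$.

We show by induction that the points then alternate between $y$ and $-y$, starting with $x_5=y$. If this holds up to $x_k$, with $k\ge4$, then
\[
n_k\big(\alpha_k(\{y,z\})-\alpha_k(\{-y,-z\})\big)=1-2+3-\dots\pm k,
\]
which is negative for even $k$ and positive for odd $k$. Each of $\pm z$ has mass at most $4/10$. For even $k$ the medians are therefore as in the last column, and $x_{k+1}=y$. For odd $k$ the reflected column gives $x_{k+1}=-y$.
\end{proof}

\section{Lower bound on the support size}\label{app:lower}

In this section $\eps\le1$, $a=2/\eps$, and $Z(x)=\int_{-1}^1e^{axy-y^2/\eps}\,dy$ for $x\in\mathbb C$. We first write $\log Z$, up to a constant, as a mixture of log-Laplace transforms of two-point measures. The identity is a form of the exponential representation of complete Bernstein functions \cite{SSV}. We derive it directly because we need a lower bound on the mixing density.

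\begin{lemma}\label{lem:mix}
There are a universal $c>0$ and a probability density $\varrho$ on $\R$ such that $\varrho(\theta)\ge c\,\eps/(1+|\theta|)^2$ and
\[
\frac{Z'(x)}{aZ(x)}=\int_\R\tanh\big(a(x-\theta)\big)\,\varrho(\theta)\,d\theta\qquad\text{for all }x\in\R .
\]
\end{lemma}

\begin{proof}
Let $h=\pi/(2a)$. On the closed strip $|\operatorname{Im}\xi|\le h$ we have $\operatorname{Re}Z(\xi)>0$, so $f=Z'/(aZ)$ is holomorphic there. For real $\theta$, let $Y,Y'$ be independent with density proportional to $e^{-(y-\theta)^2/\eps}$ on $[-1,1]$. Then $f(\theta+it)=\E[Ye^{iatY}]/\E[e^{iatY}]$. As $\theta\to\pm\infty$, $Y$ tends to $\pm1$ in probability, so $f(\theta+it)\to\pm1$ uniformly in $|t|\le h$. Define
\[
\varrho(\theta)=\frac a\pi\operatorname{Im}f(\theta+ih)=\frac a{2\pi}\,\frac{\E\big[(Y-Y')\sin\frac\pi2(Y-Y')\big]}{|\E\,e^{i\pi Y/2}|^2}.
\]
The integrand in the numerator is nonnegative, and the denominator is at most $1$.

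The logarithm of the density of $Y$ is $H$-Lipschitz with $H=2(1+|\theta|)/\eps\ge2$, so the density is at most $eH$. Thus $|Y-Y'|\le1/(8eH)$ has probability at most $1/4$. With probability at least $1/2$ the two variables have the same sign, and then $|Y-Y'|\le1$. Since $t\sin(\pi t/2)\ge t^2$ on $[-1,1]$, the numerator is at least $\frac14(8eH)^{-2}$. This gives the lower bound on $\varrho$.

Now integrate over the boundary of the rectangle $[-T,T]\times[-h,h]$ and let $T\to\infty$. For the function $f$, the horizontal sides contribute $-\frac{2\pi i}a\int\varrho$ and the vertical sides $4ih=\frac{2\pi i}a$. Hence $\int\varrho=1$. The function $f(\xi)\coth(a(\xi-x))$ is holomorphic in the strip except at $x$, where its residue is $f(x)/a$. It tends to $1$ at both ends of the strip, so the vertical sides cancel. Since $\coth(t\pm i\pi/2)=\tanh t$, the horizontal sides contribute $\frac{2\pi i}a\int\tanh(a(x-\theta))\varrho(\theta)\,d\theta$. The residue theorem gives the identity.
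\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
\emph{The barycenter.} Let $\alpha^\star$ be the probability measure on $[-1,1]^d$ with density proportional to
\[
\prod_{i=1}^de^{-x_i^2/\eps}Z(x_i)=\prod_{i=1}^d\int_{-1}^1e^{-(x_i-y)^2/\eps}\,dy .
\]
Each factor lies between $\int_0^1e^{-t^2/\eps}dt$ and twice that number, so the density is at least $4^{-d}$. Up to a constant, the symmetric potential of $\alpha^\star$ is $p(x)=|x|^2-\eps\sum_i\log Z(x_i)$. Indeed $e^{p/\eps}\alpha^\star$ is a multiple of Lebesgue measure, so $\T_{\alpha^\star}(p)-p$ is constant.

\emph{The inputs.} For $\theta\in\R^d$, $x\in\X$ and $y\in\{-1,1\}^d$, let
\[
\pi_{\theta,x}(y)=\prod_{i=1}^d\frac{e^{ay_i(x_i-\theta_i)}}{2\cosh(a(x_i-\theta_i))},\qquad\beta_\theta=\int\pi_{\theta,x}\,d\alpha^\star(x).
\]
Then $\pi_{\theta,x}(y)=e^{(u_\theta(x)+v_\theta(y)-|x-y|^2)/\eps}\beta_\theta(y)$, with
\[
u_\theta(x)=|x|^2-\eps\sum_i\log\big(2\cosh(a(x_i-\theta_i))\big),\qquad v_\theta(y)=d-2\scal\theta y-\eps\log\beta_\theta(y).
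\]
So $(u_\theta,v_\theta)$ are the potentials of $(\alpha^\star,\beta_\theta)$. Let $\mathbb P$ have density $\prod_i\varrho(\theta_i)$, and set $\mathsf B_\infty(\alpha)=\int\sink(\alpha,\beta_\theta)\,d\mathbb P(\theta)$. Lemma~\ref{lem:mix} says that $\int\nabla u_\theta\,d\mathbb P=\nabla p$. Hence $\int\scal{u_\theta}{\alpha-\alpha^\star}\,d\mathbb P=\scal p{\alpha-\alpha^\star}$ for all $\alpha\in\prob(\X)$. With the second inequality of Prop.~\ref{prop:convex}, this gives
\[
\mathsf B_\infty(\alpha)-\mathsf B_\infty(\alpha^\star)\ge\int\big[\OT(\alpha,\beta_\theta)-\scal{u_\theta}\alpha-\scal{v_\theta}{\beta_\theta}\big]\,d\mathbb P(\theta).
\]
By \eqref{eq:primal}, the bracket is $\eps$ times the least relative entropy of a coupling of $\alpha$ and $\beta_\theta$ with respect to $\alpha(dx)\pi_{\theta,x}(dy)$. Passing to second marginals, it is at least $\eps\KL(\beta_\theta|\int\pi_{\theta,x}\,d\alpha(x))$. Put $\mu=\alpha-\alpha^\star$. Pinsker's inequality with the test function $\prod_iy_i$ yields
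\begin{equation}\label{eq:W}
\mathsf B_\infty(\alpha)-\mathsf B_\infty(\alpha^\star)\ge\frac\eps2\int W^2\,d\mathbb P,\qquad W(\theta)=\int\prod_i\tanh\big(a(x_i-\theta_i)\big)\,d\mu(x).
\end{equation}

\emph{A large Fourier coefficient.} Let $\alpha$ have at most $K$ atoms and let $q=\lfloor K^{1/d}\rfloor$. We use the classical vanishing-square argument from cubature. Since $(q+1)^d>K$, there is a trigonometric polynomial $P(x)=\sum_{n\in\{0,\dots,q\}^d}c_ne^{i\pi\scal nx}$ with $\sum|c_n|^2=1$ that vanishes at the atoms. Then $\scal{|P|^2}\mu\le-4^{-d}2^d$. The moduli of the Fourier coefficients of $|P|^2$ sum to at most $(q+1)^d\le2^dK$. Writing $\hat\mu(\xi)=\int e^{i\scal\xi x}d\mu(x)$, we conclude that
\[
|\hat\mu(\xi)|\ge4^{-d}/K\qquad\text{for some }\xi\text{ with }|\xi|_\infty\le\pi q .
\]

\emph{From $\hat\mu$ to $W$.} We have $\partial_1\cdots\partial_dW=(-2)^d\,\phi*\mu$, where $\phi(t)=\prod_i\frac a2\cosh^{-2}(at_i)$ is a product of logistic densities. Its Fourier transform is $\hat\phi(\xi)=\prod_i\frac{\pi\eps\xi_i/4}{\sinh(\pi\eps\xi_i/4)}$. Since $\sinh t\le te^t$ for $t\ge0$,
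\[
|\hat\phi(\xi)\hat\mu(\xi)|\ge A:=4^{-d}K^{-1}e^{-\pi^2d\eps q/4}.
\]
The integral of $|\phi*\mu|$ outside $[-T,T]^d$ is at most $4d\,e^{-2a(T-1)}$. This is at most $A/2$ for $T=C_dK$ with $C_d$ large enough. Fix a smooth $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Integrating by parts once in each variable,
\[
\frac A2\le\Big|\int e^{i\scal\xi\theta}\prod_i\chi(\theta_i/T)\,(\phi*\mu)(\theta)\,d\theta\Big|\le C_dK\int_{[-2T,2T]^d}|W(\theta)|\,d\theta .
\]
On this cube the density of $\mathbb P$ is at least $c_d\eps^dT^{-2d}$. By the Cauchy--Schwarz inequality and $\pi^2/2<5$,
\[
\int W^2\,d\mathbb P\ge c_d\,\eps^dT^{-3d}K^{-2}A^2\ge c_d\,\eps^dK^{-3d-4}e^{-5d\eps K^{1/d}}.
\]
With \eqref{eq:W}, this proves the stated bound for $\mathsf B_\infty$.

\emph{Finitely many inputs.} Potentials have oscillation at most $\D$. So, by Prop.~\ref{prop:convex}, $\sink(\alpha,\beta)$ is Lipschitz in $\beta$ for the total variation, uniformly in $\alpha$. All $\beta_\theta$ lie in the simplex $\prob(\{-1,1\}^d)$. Rounding them to a fine finite net gives a finite barycenter problem with $\sup_\alpha|\B(\alpha)-\mathsf B_\infty(\alpha)|$ as small as we wish. Since $\Bs\le\B(\alpha^\star)$, the bound holds for $\B$ with $c_d$ halved.
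\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:sharp}]
The upper bound is Cor.~\ref{cor:sparse}, with $\D=4d$ and accuracy $\delta/2$. For the lower bound let $\ell=\log(1/\delta)$ and $K=\lfloor(\ell/(10d\eps))^d\rfloor$. By Thm.~\ref{thm:lower}, there is a problem on which every measure with at most $K$ atoms has error at least $c_d\,\eps^{d+1}(\eps/\ell)^{d(3d+4)}\sqrt\delta$. If the constants in the condition on $\delta$ are suitably chosen, then $K\ge1$ and this error exceeds $\delta$. Hence $K^\star(\eps,\delta)>K$.
\end{proof}

\end{document}
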